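# Unlucky Neurons Provably Get Lucky: The Exact Learning Threshold of Narrow Max-Pooling Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for max-pooling graph neural networks (GNNs) on pattern data rest on *lucky neurons*, which prefer the class-relevant pattern to every other pattern at initialization. Among $L$ patterns only about one neuron in $L$ is lucky, so these guarantees need wide networks. This paper asks whether the other neurons ever become lucky, and when. Under online stochastic gradient descent (SGD), each neuron eventually does so with probability one half, and we determine the waiting time up to a factor $1+o(1)$. A network too narrow to contain an initially lucky neuron therefore jumps from chance level to perfect separation of the classes at an explicit sample size. With $r$ sampled neighbors and growing width $K$, that size is asymptotically distributed as $\kappa LrV^2/K^2$. Here $V$ is a standard exponential variable and $\kappa\approx0.715$ comes from a nonlinear diffusion equation. The same threshold decides whether magnitude pruning finds the best neuron or acts as random pruning.

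## 1 Introduction

Neighbor sampling (Hamilton et al., 2017) and magnitude pruning (Frankle & Carbin, 2019) are two standard ways to lower the cost of training GNNs. Zhang et al. (2023) gave the first generalization analysis of their combination. In their model, node features come from $L$ orthogonal patterns, two of which determine the labels. They show that a max-pooling GNN of width $K\gtrsim L^2$ reaches zero test error from about $\alpha^{-2}r^2(1-\beta)^2L^2$ labeled nodes. Here $\alpha$ is the probability of sampling the relevant neighbor and $\beta$ is the pruning rate.

That analysis, like the one of Brutzkus & Globerson (2021) for convolutional networks, credits all progress to the neurons that are lucky at initialization. Lemma 6 of Zhang et al. (2023) says that the set of lucky neurons never shrinks. It leaves a natural question unasked: *does this set grow, and how fast?* For $K\ll L$ the set is typically empty at the start, so the question decides whether the network learns at all. The population gradient suggests a pessimistic answer, since under it a typical neuron stays unlucky for $e^{\Omega(r)}$ steps.

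**Contributions.** We show that the noise of SGD makes neurons lucky in polynomial time, and we compute that time with its leading constant. To our knowledge, this gives the first matching upper and lower bounds on the sample complexity of training in this model. It also removes the need for width polynomial in $L$: a constant number of neurons reaches zero test error from $O(Lr)$ samples. Because the bounds match, they give the true effect of width, sampling and pruning, which a comparison of upper bounds cannot do.

The results concern noiseless features, independent neighborhoods and batch size one. They cover narrow networks, so they do not contradict the bounds for $K\gtrsim L^2$.

## 2 Max-Pooling GNNs: Formulation and Algorithm

### 2.1 Problem Formulation

Fix an orthonormal basis of $\mathbb R^L$, whose elements are called patterns. Two of them, $p_+$ and $p_-$, are *relevant*. The other $N=L-2$ are *irrelevant*. We identify the neighborhood of a node with its multiset $X$ of patterns. It is *admissible with label* $y\in\{\pm1\}$ if it contains $p_y$ but not $p_{-y}$.

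For a set $\mathcal K\subseteq[K]$ of unpruned neurons, the output is
$$
g_{\mathcal K}(X)=\frac1K\sum_{k\in\mathcal K}b_k\max_{p\in X}\langle w_k,p\rangle_+ ,
$$
where $(u)_+=\max\{u,0\}$. As in Zhang et al. (2023), the loss is $-y\,g_{\mathcal K}(X)$ and only the $w_k$ are trained.

The *signal* of neuron $k$ is $\langle w_k,p_{b_k}\rangle$. The neuron is *live* if its initial signal is positive. It is *lucky* at a given time if its signal is positive and exceeds all its other coordinates.

### 2.2 Learning Algorithm with Edge Sampling and Pruning

The initial values $w_k(0)\sim\mathcal N(0,\delta^2I)$ and $b_k\sim\mathrm{Unif}\{\pm1\}$ are independent. Step $t$ takes a new labeled node, with label $y_t$, and samples $r$ members of its neighborhood. For each neuron, let $p$ be the sampled pattern that maximizes $\langle w_k(t),p\rangle$. The update is
$$
w_k(t+1)=w_k(t)+\eta\,b_ky_t\,p\;\mathbf 1\{\langle w_k(t),p\rangle>0\}.\tag{1}
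$$
The factor $1/K$ is absorbed in the step size $\eta$. Thus $t$ counts both iterations and samples.

To prune, run (1) for $T'$ steps and keep the $(1-\beta)K\geq 1$ neurons of largest norm. Rewind them to their initial values and re-train, on the same data or on fresh data.

## 3 Theoretical Analysis

### 3.1 Takeaways

**(T1) Luck is acquired.** Every live neuron becomes lucky. A typical one waits $\Theta(Lr)$ steps, and its signal does not move for a fraction $1-o(1)$ of that time.

**(T2) Width pays quadratically.** The network learns abruptly, when its first neuron becomes lucky. This takes order $Lr/K^2$ samples.

**(T3) Uniform edge sampling helps.** To first order, the threshold is proportional to $r$ and independent of $\alpha$. Sampling $r$ of $R$ neighbors uniformly therefore saves a factor $R/r$. The earlier upper bound shows no gain in this case (Zhang et al., 2023, Remark 9.1).

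**(T4) Pruning has the same threshold.** No mask lowers the threshold. Pruning too early multiplies it by $(1-\beta)^{-2}$ in distribution. Pruning soon after it loses nothing, even if only one neuron is kept.

### 3.2 Formal Results

**Data model.** We use the pattern distribution of Brutzkus & Globerson (2021). It is a noiseless instance of the graph model of Zhang et al. (2023), with disjoint training neighborhoods.

**(A1)** Labeled nodes are i.i.d. and independent of the initialization. The label $y$ is uniform. The neighborhood consists of $p_y$ and $R-1$ independent uniform irrelevant patterns.

**(A2)** The sampler keeps $r$ of the $R$ members, where $2\le r\le R$. It keeps the relevant member with probability $\alpha>0$. Its choices are independent across steps and do not depend on labels, weights or the identities of the irrelevant patterns.

Uniform sampling has $\alpha=r/R$. Test nodes follow (A1) and use their full neighborhoods.

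**Proposition 1.** *For all values of the parameters, almost surely every live neuron is lucky from some time on, and no other neuron is ever lucky.*

The waiting time involves a universal constant. Let $\kappa$ be the first zero of the solution of
$$
(zf'(z))'=-1/f(z),\qquad f(0)=1,\quad f'(0)=-1.\tag{2}
$$
Lemma 1 shows that $\kappa$ is well defined and lies in $(0,1)$. Numerical integration gives $\kappa\approx0.715$, a value that no proof uses.

Consider one neuron with $b=+1$; the other sign is symmetric. Write $x=w/\eta$, with coordinates $x_+,x_-,x_1,\dots,x_N$. Fix an initial value with $x_+(0)>0$ in which no two coordinates differ by an integer. Put
$$
M=\sum_{i=1}^N\lceil x_i(0)-x_+(0)\rceil_+,\qquad m=\frac Nr,\qquad H=\frac Mm,\qquad \bar h=1+\|x(0)\|_\infty .
$$
So $M$ is the number of downward updates needed to put every irrelevant coordinate below the signal. Define
$$
\tau=\kappa\,\frac{rM^2}{N}=\kappa mH^2 .
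$$

**Theorem 1 (waiting time).** *There is an absolute constant $\lambda_0$ with the following property. Suppose that*
$$
\lambda\ge\max\{\lambda_0,\log(LH)\},\qquad \alpha m\ge\lambda^{12},\qquad H\ge\lambda^{12}\bar h .
$$
*Then, with probability at least $1-3e^{-2\lambda}$:*

1. *For all $t\le(1-1/\lambda)\tau$, we have $x_+(t)=x_+(0)$, and at least $\lambda^2m$ irrelevant coordinates exceed this value.*
2. *For all $t\ge(1+1/\lambda)\tau$, the neuron is lucky and $x_+(t)\ge\frac\alpha4\big(t-(1+1/\lambda)\tau\big)$.*

We now return to the Gaussian initialization. Fix $\delta$ and $\eta$, and put $\varepsilon=\eta/\delta$. Let $L\to\infty$, with $R,r,\alpha,K$ depending on $L$ so that

**(C1)** $r\le\alpha L/\log^{15}L$;

**(C2)** $1\le K\le\min\{r,\sqrt{\alpha L}\}/\log^{15}L$.

The exponents are not optimized. Let $Q$ be the standard Gaussian tail function and let $a_k=\langle w_k(0),p_{b_k}\rangle/\delta$. Set
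$$
\mu(a)=\sum_{j\ge0}Q(a+j\varepsilon),\qquad 
n_k=\begin{cases}\kappa Lr\,\mu(a_k)^2,&a_k>0,\\ \infty,&a_k\le0.\end{cases}
$$
Write $n(\mathcal K)=\min_{k\in\mathcal K}n_k$, $n_*=n([K])$ and $\theta=1/\log L$.

**Theorem 2 (learning threshold).** *Assume (C1) and (C2). With probability tending to one, the following hold simultaneously for all $t$, $k$ and $\mathcal K\subseteq[K]$.*

1. *Neuron $k$ is unlucky if $t\le(1-\theta)n_k$, and lucky if $t\ge(1+\theta)n_k$.*
2. *If $t\le(1-\theta)n(\mathcal K)$, then for every $c\in\mathbb R$ the classifier $\operatorname{sign}(g_{\mathcal K}-c)$ has test error at least $\frac12-\frac1L$.*
3. *If $t\ge(1+\theta)n(\mathcal K)$, then for some $c$ this classifier is correct on every admissible neighborhood.*
4. *If $\mathcal K$ contains a neuron of each sign with $(1+\theta)n_k\le t$, then $y\,g_{\mathcal K}(X)>1$ for every admissible $X$ with label $y$.*

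*Moreover, if $K\to\infty$, then $K^2n_*/(\kappa Lr)$ converges in distribution to $V^2$, where $V$ is standard exponential.*

Statement 4 is zero generalization error in the sense of Zhang et al. (2023). Live neurons of both signs exist with probability at least $1-2(3/4)^K$, and each has $n_k\le\kappa\mu(0)^2Lr$.

**Theorem 3 (pruning threshold).** *Assume (C1) and (C2). Let $\mathcal K$ be the set kept by magnitude pruning after a deterministic number $T'$ of steps.*

1. *On an extended probability space there is a uniformly random set $\mathcal K'$ of the same size, independent of $(a_k)_k$, such that*
$$\mathbb P\big(T'\le(1-\theta)n_*,\ \mathcal K\ne\mathcal K'\big)\to0.$$
*In particular, if $K\to\infty$, $\beta<1$ is fixed and $T'=o(Lr/K^2)$, then $K^2n(\mathcal K)/(\kappa Lr)$ converges in distribution to $(1-\beta)^{-2}V^2$.*
2. *If $K^4=o(\alpha^2rL)$ and $T'=O(Lr/K^2)$, then for every fixed $\zeta>0$,*
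$$\mathbb P\big(T'\ge(1+\zeta)n_*,\ n(\mathcal K)\ne n_*\big)\to0.$$

The last result shows that gradient noise is essential.

**Proposition 2.** *Replace each update (1) by its expectation. Suppose that a fraction $q>0$ of the irrelevant coordinates of a live neuron initially exceed $x_+(0)+1$. Then the neuron is unlucky for all $t\le e^{q(r-1)}$.*

For a typical neuron, $q$ is close to the constant $Q(a_k+\varepsilon)$. Under (C2) this time is superpolynomial in $L$.

### 3.3 Technical Contributions

Earlier proofs only bound the movement of the irrelevant coordinates. Here that movement drives learning, and it must be followed to first order. The coordinates form a particle system that interacts through ranks. Existing limit theorems for such systems keep the interaction fixed (Appendix A), whereas ours concentrates on a fraction $1/r\to0$ of the particles. Moreover, the time we want is decided at the boundary, within a few lattice sites of the signal. We prove a stability estimate with exponentially small failure probability that is accurate enough to resolve this boundary event.

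### 3.4 Proof Sketch

This subsection is heuristic. The proofs are in Appendices D and E.

While the signal is hidden, each step moves the largest of about $r$ random irrelevant coordinates by a fair $\pm1$. A coordinate that falls below the signal is no longer selected. The total height above the signal is a martingale and stays near $M$. Hence fewer and fewer coordinates carry it, until a sample can miss all of them.

Let $mT(\ell,s)$ be the number of coordinates of height at least $\ell$ at time $t=ms$. A sample misses them all with probability about $e^{-T}$, which leads to
$$
\partial_sT=\tfrac12\,\partial_\ell^2\big(1-e^{-T}\big).
$$
On the scale $H$, the initial condition is a point mass $H$ at $\ell=0$. The nonlinearity is bounded, so the point mass drains gradually. It feeds the self-similar profile $T=-\log U(\ell/\sqrt s)$, where $UU''+\xi U'=0$. This profile has mass $\sqrt{s/\kappa}$. The point mass is therefore exhausted at $s=\kappa H^2$, that is, at $t=\tau$. The signal is then exposed and quickly overtakes the other coordinates.

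## 4 Conclusions

Under online SGD, a max-pooling neuron needs only a positive initial signal to become lucky. The rank of that signal sets a waiting time, which determines how width, edge sampling and pruning affect a narrow network. We have not treated larger batches, feature noise, overlapping neighborhoods, or losses that couple the neurons.

---

# Supplementary Materials

## A Related Works

**Max-pooling networks and GNN sampling.** Lucky neurons for this data distribution are due to Brutzkus & Globerson (2021). Their theorem concerns layerwise gradient descent and needs width above $8L^3$. Zhang et al. (2023) introduced the sampling and pruning setting studied here. Neither paper gives a lower bound for its training algorithm or shows that an unlucky neuron can become lucky. Liu et al. (2026) study the effects of batch size and fan-out on GNN training.

**Online SGD and pruning.** Long search phases of online SGD are familiar from single-index problems (Ben Arous et al., 2021). There the population drift drives the escape, whereas here the noise does. Zhao et al. (2026) give a separation in the opposite direction, with SGD much slower than gradient flow. You et al. (2020) observed that good masks appear early in training. Wolfe et al. (2021) bound the pre-training that suffices for greedy forward selection.

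**Particle systems and nonlinear diffusion.** Rank-based diffusions have limits of porous medium type (Shkolnikov, 2012; Jourdain & Reygner, 2013; Dembo et al., 2016). Addario-Berry et al. (2022) treat a related discrete model. The large-exponent limit of the porous medium equation was studied by Caffarelli & Friedman (1987), and measure-valued solutions for bounded nonlinearities by Porzio et al. (2014). Our profile is a similarity solution for exponential diffusivity, a classical subject (see Budd & Stockie, 2015). Lemma 5 adapts the $H^{-1}$ monotonicity argument of Brezis (1971). We borrow these ideas but use none of these theorems.

## B Notations

The letter $C$ denotes constants that may change from line to line. They are absolute, except that they may depend on $\varepsilon$ in statements about the Gaussian initialization.

Consider one neuron with $b=+1$. Let $\mathcal F_t$ be the history before step $t$, and let $I_t$ be the sampled irrelevant pattern with the largest coordinate. The label $y_t$ is uniform even given $\mathcal F_t$, the sampled irrelevant patterns, and whether the relevant member is sampled.

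By (1), $x_+$ never decreases and $x_-$ never increases. Among the irrelevant coordinates only $x_{I_t}$ can move, and only by $y_t$. We distinguish three kinds of steps, the last two only for live neurons.

- Step $t$ is *blocked* if it updates $x_-$. There are at most $\bar h$ blocked steps in total, since $x_-$ is updated only while positive.
- Step $t$ is *exposed* if $x_{I_t}(t)<x_+(t)$. Let $B_t$ count the exposed steps before time $t$.
- Step $t$ is *regular* if it is neither blocked nor exposed. In a regular step, $x_{I_t}$ does move by $y_t$.

Define the heights $h_i(t)=\lceil x_i(t)-x_+(0)\rceil$ and $J_t=h_{I_t}(t)$. A step with $J_t\le0$ is exposed. Put
$$
T_j(t)=\frac1m\#\{i:h_i(t)\ge j\},\qquad W_j(t)=\frac1m\sum_i(h_i(t)-j)_+ .
$$
Then $T_j=W_{j-1}-W_j$ and $W_0(0)=H$. Norms and inner products of sequences are those of $\ell^2$ over $j\ge1$. Finally, set
$$
\gamma=\kappa^{-1/2},\qquad s_t=1+t/m,\qquad t_1=\lfloor mH^2\rfloor,\qquad \sigma=\inf\{t:B_t\ge24\lambda H/\alpha\}.
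$$

## C Useful Lemmas

Lemma 1 constructs the limiting profile.

**Lemma 1.** *Equation (2) has a unique positive solution on a maximal interval $[0,\kappa)$, with $0<\kappa<1$ and $f(\kappa-)=0$. There is an increasing concave bijection $U:[0,\infty)\to[0,1)$ with $U'(0)=\gamma$ such that $G(\xi)=-\int_\xi^\infty\log U$ satisfies*
$$
G-\xi G'=U',\qquad 0\le\gamma-G(\xi)\le C\sqrt\xi,\qquad G(\xi)\le Ce^{-\xi}.
$$

Lemmas 2 and 3 bound the competing coordinates from above and the signal from below.

**Lemma 2.** *Fix an initialization, live or not, and numbers $H'\ge1$ and $\lambda\ge\log L$. With probability at least $1-e^{-2\lambda}$, at every time $t$ every coordinate other than $x_+$ is at most $2\bar h+3\lambda H'+t/(mH')$.*

**Lemma 3.** *For a live neuron, with probability at least $1-e^{-2\lambda}$, we have $x_+(t)\ge\alpha B_t/4-2\lambda$ for all $t$.*

Lemma 4 discretizes the profile, and Lemma 5 shows that SGD follows it.

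**Lemma 4.** *Let $m\ge1$. There are deterministic nonnegative sequences $\bar W(t)\in\ell^2$ and $\bar u(t)$, indexed by $j\ge1$, with $\|\bar W(0)\|\le C$ and the following properties.*

1. *$\bar W_j(t+1)-\bar W_j(t)=(\bar u_{j+1}(t)-\bar u_j(t))/(2m)$. Also $\bar u_1\le\bar u_2\le\dots\le1$ and $\bar u_1(t)\le Cs_t^{-1/2}$.*
2. *For $j\ge2$, the difference $\bar T_j=\bar W_{j-1}-\bar W_j$ is nonnegative, and $|\bar u_j(t)-e^{-\bar T_j(t)}|\le Cs_t^{-1/2}$.*
3. *$0\le\gamma\sqrt{s_t}-\bar W_j(t)\le Cs_t^{1/4}j^{1/2}$.*

**Lemma 5.** *Assume the hypotheses of Theorem 1. Outside an event of probability at most $3e^{-3\lambda}$, the conclusion of Lemma 2 with $H'=H$ implies that, for all $t\le\sigma\wedge t_1$,*
$$
|W_0(t)-H|\le H\lambda^{-5},\qquad\|W(t)-\bar W(t)\|^2\le H^3\lambda^{-8}.
$$

Lemma 6 describes the Gaussian initialization. A subscript $k$ refers to neuron $k$.

**Lemma 6.** *Assume (C2) and let $\lambda=3\log L$. With probability tending to one, $\bar h_k\le\lambda$ for all $k$, and every live neuron satisfies*
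$$
\Big|\frac{M_k}{N\mu(a_k)}-1\Big|\le\lambda^{-2},\qquad M_k\ge\frac N{2K\lambda}.
$$
*Also, $\mu(a)/Q(a)\to1$ as $a\to\infty$.*

## D Proof of Main Results

### D.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $Z_t=\lceil x_-(t)\rceil_++\sum_i\lceil x_i(t)\rceil_+$. If $x_{I_t}>0$, a negative label lowers $Z$ by exactly one, and a positive label raises it by at most one. If $x_{I_t}\le0$, then $Z$ cannot increase. So $Z$ is a nonnegative integer-valued supermartingale, and it is almost surely eventually constant.

While $Z_t>0$, it decreases with conditional probability at least $\frac12\min\{\alpha,1/N\}$. Its limit is therefore zero, and from then on a live neuron is lucky. A nonpositive signal is never updated, so the other neurons are never lucky. ∎

*Proof of Proposition 2.* Suppose that $x_+(t)\le x_+(0)+1$ and that the given coordinates still exceed $x_+(0)+1$. Whenever one of them is $I_t$, a positive label raises it by one and a negative label lowers it by at most one. Its expected increment is thus nonnegative. The expected increment of $x_+$ is at most $(1-q)^{r-1}\le e^{-q(r-1)}$. By induction, both suppositions hold for all $t\le e^{q(r-1)}$. ∎

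### D.2 Proof of Theorem 1

A fraction $T_1(t)/r$ of the irrelevant patterns have positive height. Hence
$$
\mathbb P(J_t\le0\mid\mathcal F_t)\le(1-T_1(t)/r)^{r-1}\le e^{-T_1(t)/2}.
$$
Since $t_1\le e^{2\lambda}$, with probability at least $1-e^{2\lambda-\lambda^2/2}$,
$$
\text{no }t<t_1\text{ has both }J_t\le0\text{ and }T_1(t)\ge\lambda^2.\tag{3}
$$
We work on the event where (3) and the conclusions of Lemmas 2 (with $H'=H$), 3 and 5 all hold. For large $\lambda_0$ its probability is at least $1-3e^{-2\lambda}$.

**A two-sided inequality.** Fix $t\le\sigma\wedge t_1$ and put $j_0=\lceil H\lambda^{-4}\rceil\le2H\lambda^{-4}$. By Lemma 5, some $j\in[1,j_0]$ has $|W_j(t)-\bar W_j(t)|\le H\lambda^{-2}$. By Lemma 4(3), $|\bar W_j(t)-\gamma\sqrt{s_t}|\le CH\lambda^{-2}$. Also, $\gamma\sqrt{s_t}$ is within $\gamma$ of $\gamma\sqrt{t/m}=H\sqrt{t/\tau}$. Therefore
$$
|W_j(t)-H\sqrt{t/\tau}|\le CH\lambda^{-2}.
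$$
On the other hand, $0\le W_0-W_j\le j_0T_1$ and $|W_0-H|\le H\lambda^{-5}$. Dividing by $H$ gives
$$
-C\lambda^{-2}\le1-\sqrt{t/\tau}\le C\lambda^{-2}+2\lambda^{-4}T_1(t)\qquad(t\le\sigma\wedge t_1).\tag{4}
$$

**Proof of statement 2.** The left inequality in (4) gives $\sigma\wedge t_1\le(1+1/\lambda)\tau$. This bound is less than $t_1$ for large $\lambda_0$, because $\kappa<1$. Thus $\sigma\le(1+1/\lambda)\tau<t_1$.

Let $t\ge\sigma$, and suppose that steps $\sigma,\dots,t-1$ are exposed. By Lemma 3,
$$
x_+(t)\ge6\lambda H-2\lambda+\tfrac\alpha4(t-\sigma)>4\lambda H+\tfrac\alpha4(t-\sigma).
$$
By Lemma 2, all other coordinates are at most $4\lambda H+(t-\sigma)/(mH)$. Since $\alpha mH\ge4$, the neuron is lucky at time $t$, and step $t$ is exposed. Induction proves statement 2.

**Proof of statement 1.** If $t\le\sigma$ and $t\le(1-1/\lambda)\tau$, then $1-\sqrt{t/\tau}\ge1/(2\lambda)$. The right inequality in (4) then gives $T_1(t)\ge\lambda^2$.

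Let $t'<\sigma$ be the first exposed step. The signal moves only in exposed steps, so $x_+(t')=x_+(0)$ and $J_{t'}\le0$. By (3), $T_1(t')<\lambda^2$, and hence $t'>(1-1/\lambda)\tau$. So for every $t\le(1-1/\lambda)\tau$, the signal has not moved and $T_1(t)\ge\lambda^2$. ∎

### D.3 Proof of Theorem 2

Take $\lambda=3\log L$, so that $\theta=3/\lambda$. Condition on an initialization that satisfies Lemma 6. Almost surely, no two coordinates of $w_k(0)/\eta$ differ by an integer.

For large $L$, conditions (C1) and (C2) give $\alpha m\ge\lambda^{12}$. For live neurons they also give
$$
\lambda^{13}\le\frac r{2K\lambda}\le H_k\le r\lambda\le L^2 .
$$
So Theorem 1 applies to every live neuron, with total failure probability at most $3KL^{-6}$. Lemma 6 gives $\tau_k=(1+O(\lambda^{-2}))n_k$, whence
$$
(1-\theta)n_k\le(1-1/\lambda)\tau_k,\qquad(1+\theta)n_k\ge(1+2/\lambda)\tau_k.\tag{5}
$$
This proves statement 1.

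**Proof of statement 2.** Let $X_0$ be the irrelevant part of a test neighborhood. By Theorem 1(1), except with probability $Ke^{-\lambda^2/2}\le1/L$, each live neuron in $\mathcal K$ has a coordinate in $X_0$ that exceeds its signal.

For such $X_0$ and any $k\in\mathcal K$, live or not, adding $p_{b_k}$ leaves the activation of neuron $k$ unchanged. Adding $p_{-b_k}$ can only increase it. Therefore
$$
g_{\mathcal K}(X_0\cup\{p_+\})\le g_{\mathcal K}(X_0)\le g_{\mathcal K}(X_0\cup\{p_-\}).
$$
For every $c$, at least one of the two equally likely labels is misclassified.

**Proof of statements 3 and 4.** We may assume that a live neuron exists. Let $M_\circ,H_\circ,\tau_\circ$ belong to a live neuron with the smallest $M_k$. Apply Lemma 2 to every neuron with $H'=H_\circ$, at a total cost $KL^{-6}$ in probability. Note that $H_\circ=\tau_\circ/(\kappa M_\circ)$. For $t\ge\tau_\circ$, all non-signal coordinates of all the vectors $w_k/\eta$ are therefore at most
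$$
4\lambda H_\circ+\frac t{M_\circ}\le\frac{C\lambda t}{M_\circ}\le\frac{C\lambda^2Kt}N=:c_t .
$$
If $t\ge(1+\theta)n_k$, then (5) and Theorem 1(2) show that the signal of $w_k/\eta$ is at least $S_t=\alpha t/(8\lambda)$. By (C2),
$$
Kc_t/S_t\le C\lambda^3K^2/(\alpha N)\to0 .
$$

Suppose that such a $k$ lies in $\mathcal K$. On admissible neighborhoods with label $b_k$, neurons of the opposite sign do not see their relevant pattern, so
$$
(K/\eta)\,b_kg_{\mathcal K}\ge S_t-Kc_t .
$$
On those with label $-b_k$, we similarly have $(K/\eta)\,b_kg_{\mathcal K}\le Kc_t$. This proves statement 3.

If such neurons exist for both signs, then $y\,g_{\mathcal K}\ge\eta S_t/(2K)$. Since $t\ge\tau_\circ\ge\kappa rN/(2K\lambda)^2$, this margin is at least a constant times $\alpha Lr/(K\lambda)^3$. It tends to infinity by (C2), which proves statement 4.

**The limit law.** The variables $Q(a_k)$ are independent and uniform on $(0,1)$. As $K\to\infty$, $K\min_kQ(a_k)$ converges in distribution to $V$, and $\max_ka_k\to\infty$ in probability. The claim follows because $\mu$ is decreasing and $\mu/Q\to1$. ∎

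### D.4 Proof of Theorem 3

**Proof of statement 1.** Let $\tilde w_k$ be trained on the same data as $w_k$, from the same initial value except that its signal is set to zero. Put $Y_k=\|\tilde w_k(T')\|^2/\delta^2$. The vector $Y$ is exchangeable and independent of $a=(a_k)_k$.

Until the signal of $w_k$ first moves, $w_k$ and $\tilde w_k$ receive the same updates. By Theorem 1(1) and (5), outside an event of probability $o(1)$,
$$
T'\le(1-\theta)n_*\quad\Longrightarrow\quad\|w_k(T')\|^2/\delta^2=Y_k+a_k^2\ \text{ for all }k.\tag{6}
$$

Let $N_k$ count the irrelevant coordinates of neuron $k$ that are initially negative. With probability $1-o(1)$, all $N_k$ are at least $N/3$. These coordinates never move, and their magnitudes affect no update. Conditionally on everything except those magnitudes, the $Y_k$ are thus independent translates of $\chi^2_{N_k}$ variables.

For $n\ge5$, the $\chi_n^2$ density $\varphi$ satisfies $\int((\sqrt\varphi)')^2=1/(8(n-4))$. Consequently
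$$
\int\big(\sqrt{\varphi(u-c)}-\sqrt{\varphi(u)}\big)^2du\le\frac{c^2}{8(n-4)} .
$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the total variation distance between the laws of $(a,(Y_k+a_k^2)_k)$ and $(a,Y)$ is at most
$$
o(1)+C\,\mathbb E\Big(\frac1N\sum_ka_k^4\Big)^{1/2}\le o(1)+C\sqrt{K/N}=o(1).
$$

The indices of the $(1-\beta)K$ largest entries of $Y$ form a uniform subset that is independent of $a$. A maximal coupling conditional on $a$, together with (6), gives $\mathcal K'$.

If $K\to\infty$ and $T'=o(Lr/K^2)$, then $T'\le(1-\theta)n_*$ with probability tending to one, by Theorem 2. The stated limit follows from the limit law of D.3, applied to $(1-\beta)K$ neurons.

**Proof of statement 2.** Put $n^\circ=Lr/K^2$. The hypothesis on $K$ says that $Lr=o((\alpha n^\circ)^2)$.

First consider the squared norm of the non-signal part of $w_k/\eta$. Take $b_k=+1$. If $x_{I_t}=u>0$, this quantity changes by at most $2u+1$ for a positive label, and by at most $-2u+1$ for a negative one. If $x_{I_t}\le0$, it increases by at most one. So its expectation at time $T'$ is at most $L/\varepsilon^2+T'$. Summed over $k$, this is $O(Lr)$. By Markov's inequality, all the non-signal parts have norm $o_{\mathbb P}(\alpha n^\circ)$.

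Next let $\Pi_b(t)\sim\mathrm{Bin}(t,\alpha/2)$ count the steps before $t$ in which $p_b$ is sampled. Kolmogorov's inequality gives
$$
\max_{t\le T'}|\Pi_b(t)-\alpha t/2|=o_{\mathbb P}(\alpha n^\circ).
$$
The signal of neuron $k$ can rise only in steps counted by $\Pi_{b_k}$. By D.3, it does not move up to time $(1-\theta)n_k$, and it rises in every such step from time $(1+\theta)n_k$ on. Its initial size is at most $\lambda=o(\alpha n^\circ)$. Therefore, uniformly in $k$,
$$
\|w_k(T')\|/\eta=\tfrac\alpha2(T'-n_k)_++o_{\mathbb P}(\alpha n^\circ).\tag{7}
$$

Fix $c\in(0,1)$, and assume $K\ge2$, since the case $K=1$ is trivial. With probability at least $1-2c$, both the smallest $Q(a_k)$ and its distance to the second smallest are at least $c/K$. The function $\mu-Q$ is nonnegative and decreasing. On this event, if $n_*<\infty$, we therefore have $n_*\ge\kappa c^2n^\circ$, and $n_k-n_*\ge\kappa c^2n^\circ$ for every $k$ other than the minimizer.

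When $T'\ge(1+\zeta)n_*$, the main term in (7) for the minimizer thus exceeds all the others by at least $\frac\alpha2\min\{\zeta,1\}\kappa c^2n^\circ$. Outside an event of probability $o(1)$, that neuron has the largest norm and is kept. Now let $c\to0$. ∎

## E Proof of Useful Lemmas

### E.1 Proof of Lemma 1

Equation (2) is equivalent to
$$
f(z)=1-\int_0^z\frac{\log(z/v)}{f(v)}\,dv.
$$
Since $\int_0^z\log(z/v)\,dv=z$, the right side is a contraction on the continuous functions $[0,\frac18]\to[\frac12,1]$. The solution then extends uniquely for as long as it stays positive.

We have $zf'=-\int_0^z1/f$, so $f'<-1$ for $z>0$. Hence the maximal interval $[0,\kappa)$ has $\kappa<1$, and $f(\kappa-)=0$. Moreover $\int_0^\kappa1/f=\infty$. Otherwise $f'$ would be bounded near $\kappa$, giving $f(z)\le C(\kappa-z)$, which forces the integral to diverge.

So $\xi(z)=\gamma\int_0^z1/f=-\gamma zf'(z)$ maps $[0,\kappa)$ onto $[0,\infty)$. Define $U$ by $U(\xi(z))=z/\kappa$. Then $U'=\gamma f$ and $U''=ff'<0$. It follows that $U'(0)=\gamma$ and
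$$
UU''+\xi U'=0 .
$$

Since $U''/U'=-\xi/U\le-\xi$, we get $U'\le\gamma e^{-\xi^2/2}$. Concavity gives $U(\xi)\ge U(1)\xi$ on $[0,1]$. These two bounds show that $G$ is finite, that $G\le Ce^{-\xi}$, and that $0\le G(0)-G(\xi)\le C\sqrt\xi$.

Finally, $(G-\xi G')'=-\xi U'/U=U''$. Both $G-\xi G'$ and $U'$ vanish at infinity, so they are equal. Letting $\xi\to0$ gives $G(0)=\gamma$. ∎

### E.2 Proof of Lemma 2

The bound is immediate for $x_-$. For an irrelevant pattern $i$, let
$$
A_i(t)=\sum_{t'<t}y_{t'}\mathbf 1\{I_{t'}=i,\ x_i(t')>0\}.
$$
The increment of $x_i$ can exceed that of $A_i$ only in a blocked step, and then only by one. Hence $x_i(t)\le2\bar h+A_i(t)$.

The increments of $A_i$ are conditionally symmetric, and they are nonzero with conditional probability at most $r/N=1/m$. Since $\cosh u-1\le u^2$ on $[0,1]$, the process
$$
\exp\big(A_i(t)/H'-t/(mH'^2)\big)
$$
is a supermartingale. By the maximal inequality, it ever exceeds $e^{3\lambda}$ with probability at most $e^{-3\lambda}$. A union bound over the $N\le e^\lambda$ patterns finishes the proof. ∎

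### E.3 Proof of Lemma 3

Let $F$ be the fraction of irrelevant coordinates below $x_+(t)$. Given $\mathcal F_t$, step $t$ is exposed with probability at most $F^{r-1}$. The signal rises with probability $\alpha F^{r-1}/2$, and only in an exposed step. Conditionally on exposure, it therefore rises with probability at least $\alpha/2$.

Since $e^{\alpha/4}\big(1-\frac\alpha2(1-e^{-1})\big)\le1$, the process $\exp(\alpha B_t/4-x_+(t))$ is a supermartingale. It starts below one, so the maximal inequality gives the claim. ∎

### E.4 Proof of Lemma 4

Let $\omega(\ell,s)=\sqrt s\,G(\ell/\sqrt s)$ and $v(\ell,s)=U(\ell/\sqrt s)$. Lemma 1 gives
$$
\partial_s\omega=\tfrac12\partial_\ell v,\qquad\partial_\ell\omega=\log v,\qquad0\le\partial_\ell v\le\gamma/\sqrt s,\qquad|\partial_sv|\le1/(2s).
$$
The last bound uses $\xi U'\le U\le1$, which follows from concavity. Define
$$
\bar W_j(t)=\int_j^{j+1}\omega(\ell,s_t)\,d\ell,\qquad\bar u_j(t)=m\int_{s_t}^{s_{t+1}}v(j,s)\,ds .
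$$

Property 1 follows by integrating $\partial_s\omega=\frac12\partial_\ell v$ and using $v(0,s)=0$.

For property 2, note that
$$
\bar T_j=-\int_{j-1}^j\int_\ell^{\ell+1}\log v(\ell',s_t)\,d\ell'\,d\ell
$$
is an average of $-\log v(\cdot,s_t)$ over $[j-1,j+1]$. So $e^{-\bar T_j}$ lies between $v(j-1,s_t)$ and $v(j+1,s_t)$, and is within $\gamma/\sqrt{s_t}$ of $v(j,s_t)$. Also $|\bar u_j(t)-v(j,s_t)|\le1/(2ms_t)$.

Property 3, square summability and the bound on $\|\bar W(0)\|$ follow from the two estimates on $G$ in Lemma 1. ∎

### E.5 Proof of Lemma 5

The hypotheses give $m\ge\lambda^{12}$ and $H\ge\lambda^{12}$. Since $M\le N\bar h$, they also give $r\ge H/\bar h\ge\lambda^{12}$. The number of irregular steps before $\sigma$ is at most
$$
24\lambda H/\alpha+1+\bar h\le25\,mH\lambda^{-11}.\tag{8}
$$
On the event of Lemma 2, all heights are at most $4\lambda H$ up to time $t_1$.

**Conservation of mass.** In a regular step, $mW_0$ changes by $y_t$. In any other step it changes by $y_t$ or by $0$. By the maximal Azuma–Hoeffding inequality, the partial sums of the labels up to time $t_1$ are bounded in absolute value by $\sqrt{6\lambda t_1}$, except with probability $2e^{-3\lambda}$. With (8), for $t\le\sigma\wedge t_1$,
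$$
|W_0(t)-H|\le H\sqrt{6\lambda/m}+25H\lambda^{-11}\le H\lambda^{-5}.
$$

**The increments of $W$.** Put $J'_t=\max\{J_t,1\}$ and, for $j\ge1$,
$$
\Delta_j(t)=\frac{(J'_t+y_t-j)_+-(J'_t-j)_+}m .
$$
In a regular step, $W(t+1)-W(t)=\Delta(t)$. In any other step, the increment is $\Delta(t)$ or $0$.

Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and let $u_j=\mathbb P(J'_t<j\mid\mathcal F_t)$. Averaging over $y_t$ gives
$$
\mathbb E_t\Delta_j=\frac{\mathbb P(J'_t=j\mid\mathcal F_t)}{2m}=\frac{u_{j+1}-u_j}{2m}.
$$
Here $u_1=0$. For $j\ge2$,
$$
u_j=\alpha(1-T_j/r)^{r-1}+(1-\alpha)(1-T_j/r)^r=e^{-T_j}+O(1/r),\tag{9}
$$
uniformly over $T_j\in[0,r]$.

Let $D=W-\bar W$, $\Gamma=H^{3/2}\lambda^{-4}$ and $\rho=2\sqrt{\lambda H}/m$. Let $\nu$ be the minimum of $\sigma\wedge t_1$ and the first time at which one of the following occurs:

- $\|D\|>\Gamma$;
- $W_0>2H$;
- some height exceeds $4\lambda H$.

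For $t<\nu$ we have $\|\Delta(t)\|\le\sqrt{J'_t}/m\le\rho$. By Lemma 4(1), the increment $\bar\Delta=\bar W(t+1)-\bar W(t)$ has $\ell^1$ norm at most $1/(2m)$, so $\|\bar\Delta\|\le\rho$. Expanding the square gives
$$
\begin{aligned}
\|D(t+1)\|^2-\|D(t)\|^2\le{}&2\langle D,\mathbb E_t\Delta-\bar\Delta\rangle+2\langle D,\Delta-\mathbb E_t\Delta\rangle\\
&+2\Gamma\rho\,\mathbf 1\{t\text{ irregular}\}+4\rho^2.
\end{aligned}\tag{10}
$$

**Bound on the drift.** Let $d_j=u_j-\bar u_j$. Since $D_j\to0$ as $j\to\infty$ and $d_1=-\bar u_1$, summation by parts yields
$$
2m\langle D,\mathbb E_t\Delta-\bar\Delta\rangle=\sum_{j\ge1}D_j(d_{j+1}-d_j)=D_1\bar u_1+\sum_{j\ge2}(T_j-\bar T_j)d_j .
$$
By (9) and Lemma 4(2),
$$
d_j=e^{-T_j}-e^{-\bar T_j}+O(r^{-1}+s_t^{-1/2}).
$$
The main part has a favorable sign, because $(T_j-\bar T_j)(e^{-T_j}-e^{-\bar T_j})\le0$. For the error part, use $\sum_{j\ge2}(T_j+\bar T_j)=W_1+\bar W_1\le CH$. The boundary term satisfies $D_1\bar u_1\le W_1\bar u_1\le CHs_t^{-1/2}$. Hence
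$$
2\langle D,\mathbb E_t\Delta-\bar\Delta\rangle\le\frac{CH}m\big(r^{-1}+s_t^{-1/2}\big).
$$
The sum of the right side over $t<t_1$ is at most $C(H^3/r+H^2)\le CH^3\lambda^{-12}$.

**Bounds on the other terms.** The second term in (10), stopped at $\nu$, is a martingale difference bounded by $4\Gamma\rho$. Except with probability $e^{-3\lambda}$, all its partial sums are at most
$$
4\Gamma\rho\sqrt{6\lambda t_1}\le CH^3\lambda^{-3}m^{-1/2}\le CH^3\lambda^{-9}.
$$
By (8), the third term sums to at most $CH^3\lambda^{-14}$. The fourth sums to at most $16\lambda H^3/m\le16H^3\lambda^{-11}$.

Initially $W_j(0)\le H$, and $W_j(0)=0$ for $j\ge\bar h$. So $\|D(0)\|^2\le C\bar hH^2\le CH^3\lambda^{-12}$.

Altogether, for large $\lambda_0$,
$$
\|D(t)\|^2\le CH^3\lambda^{-9}<\Gamma^2\qquad\text{for all }t\le\nu .
$$
So the first stopping condition does not occur at time $\nu$. The mass estimate and Lemma 2 exclude the other two. Thus $\nu=\sigma\wedge t_1$, which proves the lemma. ∎

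### E.6 Proof of Lemma 6

The bound on $\bar h_k$ follows from a union bound over $KL\le L^2$ Gaussian coordinates. Since $Q(a_k)$ is uniform, $\min_kQ(a_k)\ge1/(K\lambda)$ with probability at least $1-1/\lambda$.

Given $a_k=a>0$, the variable $M_k$ is a sum of $N$ independent copies of $\lceil(Z-a)/\varepsilon\rceil_+$, where $Z$ is standard Gaussian. One copy exceeds an integer $j\ge0$ with probability
$$
Q(a+j\varepsilon)\le Q(a)\,e^{-aj\varepsilon-j^2\varepsilon^2/2}.
$$
Its mean is therefore $\mu(a)\ge Q(a)$, and its second moment is at most $CQ(a)$. The same inequality gives $\mu(a)/Q(a)\to1$.

When $Q(a)\ge1/(K\lambda)$, Chebyshev's inequality bounds the probability of a relative error above $\lambda^{-2}$ by $C\lambda^5K/N$. The sum over $k$ is at most $C\lambda^5K^2/N$, which tends to zero by (C2). The lower bound on $M_k$ follows. ∎

## References

- L. Addario-Berry, E. Beckman, J. Lin. Symmetric cooperative motion in one dimension. arXiv:2204.03689, 2022.
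- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- H. Brezis. Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In *Contributions to Nonlinear Functional Analysis*, 1971.
- A. Brutzkus, A. Globerson. An optimization and generalization analysis for max-pooling networks. *UAI*, 2021. arXiv:2002.09781.
- C. J. Budd, J. M. Stockie. Multi-layer asymptotic solution for wetting fronts in porous media with exponential moisture diffusivity. arXiv:1505.07197, 2015.
- L. Caffarelli, A. Friedman. Asymptotic behavior of solutions of $u_t=\Delta u^m$ as $m\to\infty$. *Indiana Univ. Math. J.*, 1987.
- A. Dembo, M. Shkolnikov, S. R. S. Varadhan, O. Zeitouni. Large deviations for diffusions interacting through their ranks. *Comm. Pure Appl. Math.*, 2016.
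- J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
- W. Hamilton, Z. Ying, J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- B. Jourdain, J. Reygner. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. *Stoch. PDE: Anal. Comp.*, 2013.
- M. Liu, D. Zheng, J. Su, C. Wu. Full-graph vs. mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective. arXiv:2601.22678, 2026.
- M. M. Porzio, F. Smarrazzo, A. Tesei. Radon measure-valued solutions of nonlinear strongly degenerate parabolic equations. *Calc. Var. PDE*, 2014.
- M. Shkolnikov. Large systems of diffusions interacting through their ranks. *Stochastic Process. Appl.*, 2012.
- C. R. Wolfe, F. Liao, Q. Wang, J. L. Kim, A. Kyrillidis. How much pre-training is enough to discover a good subnetwork? arXiv:2108.00259, 2021.
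- H. You et al. Drawing early-bird tickets: Toward more efficient training of deep networks. *ICLR*, 2020.
- S. Zhang, M. Wang, P.-Y. Chen, S. Liu, S. Lu, M. Liu. Joint edge-model sparse learning is provably efficient for graph neural networks. *ICLR*, 2023. arXiv:2302.02922.
- R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, T. Che. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.
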